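# A Short Proof of the Superlinear Rate of Sufficiently Corrected Greedy SR1 With Trust Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Wu proposed GR-SR1-TR, a Greedy SR1 method in a Trust Region framework. They stated that in dimension $n$ successive residuals have ratio $O((1-1/n)^{k/2})$. We give a short, self-contained proof for $n\ge2$ and strongly convex functions with Lipschitz gradient and Hessian, under their conditions on the trial steps. As in their argument, each corrected matrix is required to dominate the Hessian. This holds automatically if the initial correction coefficient is large enough, or if semidefiniteness is used as the acceptance test. Under this requirement we obtain global convergence and the sharper ratio $O((1-1/n)^k)$. The original ratio also follows under a weaker requirement. A two-dimensional example shows that some requirement is necessary: with the original test and a small coefficient, convergence can be merely linear.

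**Keywords:** superlinear convergence; Greedy SR1 method; Trust Region method; correction technique.

## 1. Introduction

### 1.1. Background

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge 2, \tag{1}$$

where $f$ is twice differentiable and, for constants $0<\mu\le L$ and all $x,y$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|. \tag{2}$$

Classical Quasi-Newton theory [2] shows that the ratio of successive errors tends to zero, without saying how fast. Rodomanov and Nesterov [3] obtained an explicit local rate by updating along greedily chosen coordinate vectors. Before each update they apply a correction, which enlarges the matrix so that it dominates the new Hessian. Lin, Ye and Zhang [4] measured the SR1 error by its trace and improved the local contraction factor to $1-1/n$.

Global results need a further mechanism. Du and You [5] restrict the step size and make extra matrix updates. Kumada, Marumo and Takeda [6] combine a BFGS variant with a gradient safeguard. Ji and Dai [7] use a Trust Region for the greedy PSB update. Following them, Xia and Wu [1] introduced GR-SR1-TR, whose main result [1, Theorem 3.3] is

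$$\lambda_f(x_k)\le O\big((1-1/n)^{k/2}\big)\,\lambda_f(x_{k-1}), \tag{3}$$

where $\lambda_f$ is the local norm of the gradient.

Their proof, the only one we know for this algorithm, imports three results. One is a global convergence theorem from [8], which presupposes bounded approximation matrices. The other two come from [7]: a superlinear convergence theorem, and a one-step estimate for strongly self-concordant functions. The proof also relies on each corrected matrix dominating the Hessian, through [1, Theorems 2.2 and 3.1]. The algorithm itself tests only a consequence of that property.

### 1.2. Contributions

We prove (3) without any of the three imported results. The tools are the Cauchy–Schwarz inequality, Taylor's formula and the ratio test.

The saving comes from the order of the argument. Strong convexity and the conditions on the trial steps make the accepted steps square summable, *whatever the approximation matrices are*. The Hessian error therefore tends to zero before anything is known about convergence of the iterates. Boundedness of the matrices, global convergence and inactivity of the Trust Region then follow in a few lines.

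Theorem 3.1 covers the setting of the proof in [1], namely (2), the step conditions (7) and domination of the Hessian. There it improves $(1-1/n)^{k/2}$ to $(1-1/n)^k$. It also gives (3) under a weaker hypothesis that allows indefinite errors. As in [1], the implied constant depends on the run.

We do not prove (3) for the original test with an arbitrary initial correction coefficient, because that statement is false (Proposition 4.1).

Several ingredients are known. The correction and the preservation of semidefiniteness are from [3], the trace estimate is from [4, Section 4.1], and the Frobenius estimate is from [1]. The lower bound on the radius and the one-step gradient estimate are classical arguments [8, 2]. Proving superlinear convergence first and extracting the rate afterwards follows [1].

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. Thus $\|A\|\le\|A\|_F\le\|A\|_{\rm tr}\le n\|A\|$, and $\|A\|_{\rm tr}=\operatorname{tr}A$ if $A\succeq0$. The coordinate vectors are $e_1,\dots,e_n$, and $x_*$ solves (1). We put

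$$\|h\|_x=(h^{\rm T}\nabla^2f(x)h)^{1/2},\qquad \lambda_f(x)=\big(\nabla f(x)^{\rm T}\nabla^2f(x)^{-1}\nabla f(x)\big)^{1/2},$$

$$g_k=\nabla f(x_k),\qquad G_k=\nabla^2f(x_k),\qquad s_k=x_{k+1}-x_k .$$

## 2. Contraction of matrix differences

Let $E=B-G$ be the difference between a symmetric approximation $B$ and its symmetric target $G$. If $E_{ii}\ne0$, the SR1 update along $e_i$ replaces $E$ by

$$E_+=E-\frac{tt^{\rm T}}{E_{ii}},\qquad t=Ee_i. \tag{4}$$

For $E_{jj}\ne0$ put $\sigma_j=\|Ee_j\|^2/E_{jj}$. The *greedy index* of [1] maximizes $\sigma_j$, and the acceptance test of [1] is

$$t^{\rm T}Et/E_{ii}\ge\sigma_i^2. \tag{5}$$

We shall also consider the condition

$$|\sigma_i|\ge\|Ee_j\|\quad\text{for all }j. \tag{6}$$

Whenever $E_{jj}\ne0$ we have $|\sigma_j|\ge\|Ee_j\|\ge|E_{jj}|$. So the greedy index satisfies (6) if $E$ has a positive diagonal. It also does so if $0\ne E\succeq0$, since a column with zero diagonal entry then vanishes.

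**Theorem 2.1:** *Let $E\neq0$ be symmetric.*

*(a) If $E\succeq0$ and $i$ is a greedy index, then (5) holds, $E_+\succeq0$, and $\operatorname{tr}E_+\le(1-1/n)\operatorname{tr}E$.*

*(b) If $i$ satisfies (5) and (6), then $\|E_+\|_F\le\sqrt{1-1/n}\,\|E\|_F$.*

**Proof:** (a) The Cauchy–Schwarz inequality for the form $E$ gives $(v^{\rm T}t)^2\le E_{ii}\,v^{\rm T}Ev$ for every $v$. This says that $E_+\succeq0$, and the choice $v=t$ gives (5). Moreover $\operatorname{tr}E_+=\operatorname{tr}E-\sigma_i$, and $\sigma_i\ge\max_jE_{jj}\ge\operatorname{tr}E/n$.

(b) By (5),

$$\|E_+\|_F^2=\|E\|_F^2-2t^{\rm T}Et/E_{ii}+\sigma_i^2\le\|E\|_F^2-\sigma_i^2 .$$

By (6), $\sigma_i^2\ge\max_j\|Ee_j\|^2\ge\|E\|_F^2/n$. □

## 3. The Trust Region algorithm and its convergence rate

We first recall the algorithm of [1].

**Algorithm: GR-SR1-TR**

Choose $x_0$, $\Delta_0>0$, $\delta_0>0$, $\omega>1$, $0<\eta_1<\eta_2<\eta_3<1$ and $0<\gamma_1<1<\gamma_2$. Set $B_0=LI$ and $\delta=\delta_0$. For $k=0,1,\dots$, as long as $g_k\ne0$:

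1. Compute a trial step $d_k$, with $\|d_k\|\le\Delta_k$, for the model $q_k(d)=f(x_k)+g_k^{\rm T}d+\frac12d^{\rm T}B_kd$. Put
$$p_k=q_k(0)-q_k(d_k),\qquad \rho_k=\big(f(x_k)-f(x_k+d_k)\big)/p_k .$$
2. Set $x_{k+1}=x_k+d_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
3. Set $\Delta_{k+1}=\gamma_1\Delta_k$ if $\rho_k<\eta_2$. Set $\Delta_{k+1}=\gamma_2\Delta_k$ if $\rho_k\ge\eta_3$ and $\|d_k\|=\Delta_k$. Otherwise keep the radius.
4. With $r_k=\|s_k\|_{x_k}$, form $E=(1+\delta r_k)B_k-G_{k+1}$. If a greedy index exists and passes (5), accept $E_k=E$ and set $B_{k+1}=G_{k+1}+E_+$. Otherwise replace $\delta$ by $\omega\delta$ and repeat this step.

The matrix $E=0$ is always accepted, with $E_+=0$. Capping the radius at some $\Delta_{\max}\ge\Delta_0$ changes nothing below.

The trial steps are assumed to satisfy

$$p_k>0,\qquad \begin{cases}B_kd_k=-g_k&\text{if }\|d_k\|<\Delta_k,\\ q_k(\alpha d_k)\ge q_k(d_k)\ \text{ for all }\alpha\in[0,1]&\text{if }\|d_k\|=\Delta_k.\end{cases} \tag{7}$$

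Exact solutions of the subproblem qualify. The proof of (3) in [1] uses the same conditions, numbered (30) and (31) there. It also uses a Cauchy decrease condition, which we weaken to $p_k>0$. We make no claim for steps that satisfy only the Cauchy condition.

For the matrices we assume one of the following.

**(A)** Every accepted matrix satisfies $E_k\succeq0$.

**(B)** The coefficient $\delta$ stays bounded, and (5) and (6) hold at every update with $E_k\ne0$.

Hypothesis (A) is the domination property used in [1]. It implies (B), by Section 2 and the next lemma. To see when it holds, fix $M\ge0$ such that

$$\nabla^2f(y)\preceq(1+M\|y-x\|_x)\nabla^2f(x)\quad\text{for all }x,y. \tag{8}$$

By (2), $M=L/\mu^{3/2}$ will do. So will any strong self-concordance constant in the sense of [1, 3].

**Lemma 3.1:** *Assume (2). Under (A), $\delta$ never exceeds $\max\{\delta_0,\omega M\}$. Moreover, step 4 always terminates and (A) holds in each of these cases:*

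*(i) $\delta_0\ge M$;*

*(ii) $\delta_0>0$ is arbitrary, and the test (5) in step 4 is replaced by $E\succeq0$.*

**Proof:** Suppose that $B_k\succeq G_k$, as is true for $k=0$. By (8), any trial value $\delta\ge M$ gives $E\succeq0$, and such an $E$ passes either test by Theorem 2.1(a). So step 4 terminates, and it increases $\delta$ only from values below $M$. In cases (i) and (ii) the accepted matrix is positive semidefinite. Whenever $E_k\succeq0$, Theorem 2.1(a) gives $B_{k+1}\succeq G_{k+1}$. All claims follow by induction. □

Case (ii) requires no knowledge of $M$, at the cost of a matrix factorization for each test.

From now on we consider an infinite run, and define

$$\begin{aligned}\theta&=1-1/n,&\varepsilon_k&=\|B_k-G_k\|_{\rm tr}&&\text{under (A)},\\ \theta&=\sqrt{1-1/n},&\varepsilon_k&=\|B_k-G_k\|_F&&\text{under (B)}.\end{aligned}$$

By Theorem 2.1, $\varepsilon_{k+1}$ is at most $\theta$ times the corresponding norm of

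$$E_k=(1+\delta r_k)(B_k-G_k)+\delta r_kG_k+(G_k-G_{k+1}).$$

Here $\delta$ is bounded, $r_k\le\sqrt L\|s_k\|$, $\|G_k\|\le L$ and $\|G_k-G_{k+1}\|\le L\|s_k\|$. The triangle inequality therefore gives a constant $C$ with

$$\varepsilon_{k+1}\le\theta\varepsilon_k+C(1+\varepsilon_k)\|s_k\|\qquad(k\ge0). \tag{9}$$

Nothing else about the matrix update is used in the rest of this section.

**Lemma 3.2:** *Assume (2), (7), and either (A) or (B). Then $s_k\to0$, $\varepsilon_k\to0$ and $x_k\to x_*$. For all large $k$ we have $B_k\succeq\frac\mu2I$ and $B_ks_k=-g_k$.*

**Proof:** Both cases of (7) give $(g_k+B_kd_k)^{\rm T}d_k\le0$; in the second case, differentiate at $\alpha=1$. Since $p_k=-g_k^{\rm T}d_k-\frac12d_k^{\rm T}B_kd_k$, it follows that

$$p_k\ge-\tfrac12g_k^{\rm T}d_k\qquad\text{and}\qquad p_k\ge\tfrac12d_k^{\rm T}B_kd_k. \tag{10}$$

*The steps tend to zero.* An accepted step decreases $f$, so strong convexity gives $g_k^{\rm T}d_k+\frac\mu2\|d_k\|^2\le0$. The first inequality in (10) then yields

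$$f(x_k)-f(x_{k+1})\ge\tfrac14\eta_1\mu\|s_k\|^2 .$$

This also holds for a rejected step, where $s_k=0$. As $f$ is bounded below, $\sum_k\|s_k\|^2<\infty$.

*The matrix error tends to zero.* By (9), $\varepsilon_{k+1}\le\frac{1+\theta}2\varepsilon_k+C\|s_k\|$ for large $k$. Since $\theta<1$ and $s_k\to0$, we get $\varepsilon_k\to0$. In particular, $B_k$ is bounded, and $B_k\succeq\frac\mu2I$ for large $k$.

*The Trust Region becomes inactive.* For large $k$, the second inequality in (10) gives $p_k\ge\frac\mu4\|d_k\|^2$. By Taylor's formula,

$$|1-\rho_k|=\frac{|f(x_k+d_k)-q_k(d_k)|}{p_k}\le\frac2\mu\big(\varepsilon_k+L\|d_k\|\big).$$

Hence, for large $k$, the radius can be reduced only when $\Delta_k\ge\|d_k\|>\mu(1-\eta_2)/(4L)$. It follows that $\inf_k\Delta_k>0$.

An enlargement of the radius requires $\|s_k\|=\Delta_k$. Since $s_k\to0$, there are only finitely many enlargements. Since $\inf_k\Delta_k>0$, there are then only finitely many reductions.

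Thus for large $k$ we have $\rho_k\ge\eta_2$, so $d_k=s_k$, and also $\|s_k\|<\Delta_k$. Now (7) gives $B_ks_k=-g_k$. Consequently $g_k\to0$, and $\|x_k-x_*\|\le\|g_k\|/\mu\to0$. □

**Theorem 3.1:** *Let $n\ge2$ and let $f$ satisfy (2). Consider an infinite run of GR-SR1-TR, from any starting point, whose trial steps satisfy (7). Assume (A) and put $\theta=1-1/n$, or assume (B) and put $\theta=\sqrt{1-1/n}$. Then $x_k\to x_*$, and there is a constant $K$ such that for all $k\ge1$*

$$\|B_k-G_k\|\le K\theta^k,\qquad\lambda_f(x_k)\le K\theta^k\lambda_f(x_{k-1}). \tag{11}$$

*In particular, (3) holds under either hypothesis, and so in both cases of Lemma 3.1.*

**Proof:** For large $k$, Lemma 3.2 gives $\|s_k\|\le\frac2\mu\|g_k\|$ and

$$g_{k+1}=(g_{k+1}-g_k-G_ks_k)+(G_k-B_k)s_k .$$

By Taylor's formula,

$$\|g_{k+1}\|\le\frac2\mu\big(\varepsilon_k+L\|s_k\|\big)\|g_k\|. \tag{12}$$

The factor multiplying $\|g_k\|$ tends to zero. By the ratio test, $\sum_k\theta^{-k}\|g_k\|$ converges, and hence so does $\sum_k\theta^{-k}\|s_k\|$.

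Now divide (9) by $\theta^{k+1}$. As $\varepsilon_k$ is bounded, there is a constant $C'$ with

$$\theta^{-(k+1)}\varepsilon_{k+1}\le\theta^{-k}\varepsilon_k+C'\theta^{-k}\|s_k\|.$$

Summing shows that $\theta^{-k}\varepsilon_k$ is bounded. So $\varepsilon_k+L\|s_k\|=O(\theta^k)$, and (12) becomes $\|g_{k+1}\|\le O(\theta^k)\|g_k\|$.

Finally, $\|g_k\|/\sqrt L\le\lambda_f(x_k)\le\|g_k\|/\sqrt\mu$. This proves (11) for large $k$. Since every $g_k$ is nonzero, enlarging $K$ covers the remaining indices. □

Multiplying the inequalities in (11) gives $\lambda_f(x_k)\le K^k\theta^{k(k+1)/2}\lambda_f(x_0)$.

## 4. An example with insufficient correction

The test (5) does not detect an indefinite diagonal matrix, and the greedy rule prefers a positive diagonal entry to any negative one. An underestimated curvature can therefore stay underestimated forever. This is why Theorem 3.1 needs a hypothesis such as (A) or (B).

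**Proposition 4.1:** *The function $f(u,v)=\frac52u^2-\cos u+3v^2$ satisfies (2) with $\mu=4$ and $L=6$. Run GR-SR1-TR with the test (5), exact subproblem solutions, and*

$$x_0=(6\pi,0),\qquad\Delta_0=16,\qquad\eta_2\le\tfrac12,\qquad0<\delta_0\le\tfrac1{250}.$$

*Then every test is passed with $\delta=\delta_0$, but $\liminf_k\lambda_f(x_{k+1})/\lambda_f(x_k)\ge1/9$.*

**Proof:** The Hessian is $\operatorname{diag}(5+\cos u,\,6)$, which gives (2). We use two observations.

First, let $E$ be diagonal and nonzero. Then $\sigma_j=E_{jj}$ for each nonzero entry, and (5) holds with equality. The update sets $E_{ii}$ to zero and changes nothing else.

Second, let $x_k=(u_k,0)$ with $u_k\neq0$, and let $B_k=\operatorname{diag}(b_k,c_k)$ with $b_k\ge4$ and $c_k\ge6$. Put $a_k=5u_k+\sin u_k$. If $|a_k|/b_k<\Delta_k$, then $d_k=(-a_k/b_k,0)$ and $p_k=a_k^2/(2b_k)$. Since $\nabla^2f\preceq6I$, the actual decrease is at least $a_k^2/b_k-3a_k^2/b_k^2$. So $\rho_k\ge2-6/b_k\ge\frac12$. The step is accepted and the radius does not change.

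The first step has length $5\pi<16$ and leads to $x_1=(\pi,0)$. We have

$$E_0=\operatorname{diag}(2+6\delta_0r_0,\ 6\delta_0r_0),$$

so the greedy index is $1$. Hence $b_1=4$ and $c_1>6$.

We show by induction that for $k\ge1$ the radius is $16$, the point and the matrix have the form above, and

$$0<|u_k|\le2^{1-k}\pi,\qquad b_k=4\prod_{j=1}^{k-1}(1+\delta_0r_j)\le\tfrac92,\qquad r_j\le12\cdot2^{1-j}\quad(1\le j<k).$$

Suppose this holds for $k$. Then $a_k/u_k\in[5,6]$, so $|a_k|/b_k\le\frac32|u_k|<16$. The second observation applies and gives

$$\frac{u_{k+1}}{u_k}=1-\frac{a_k}{b_ku_k}\in\Big[-\frac12,-\frac19\Big]. \tag{13}$$

Also $0<r_k\le\frac32\sqrt6\,|u_k|\le12\cdot2^{1-k}$. Hence

$$(1+\delta_0r_k)b_k\le4e^{24\delta_0}<\tfrac92 .$$

On the other hand, $|u_{k+1}|\le\pi/2$, so the first diagonal entry of $G_{k+1}$ is at least $5$. The first diagonal entry of $E$ is therefore negative. The second, $(1+\delta_0r_k)c_k-6$, is positive. So the greedy index is $2$, and

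$$B_{k+1}=\operatorname{diag}\big((1+\delta_0r_k)b_k,\ 6\big).$$

This completes the induction. Since $u_k\to0$, we have $\lambda_f(x_k)/|u_k|\to\sqrt6$, and the claim follows from (13). □

The function in this example is strongly self-concordant, being strongly convex with a Lipschitz Hessian [3, Example 4.1]. So that assumption does not rescue the unrestricted statement.

## 5. Conclusion

Under (2) and (7), the convergence theory of GR-SR1-TR reduces to the recursion (9) and the square summability of the accepted steps. When the corrected matrices dominate the Hessian, this gives global convergence and a residual ratio $O((1-1/n)^k)$, which contains the rate of Xia and Wu. Domination is guaranteed by a large enough initial coefficient or by a semidefiniteness test. The original test alone does not guarantee it, and superlinear convergence can then fail.
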